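\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\poss}[1]{\langle #1\rangle}
\newcommand{\Fr}{\mathit{Fr}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Good}{\mathit{Good}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\nx}{\mathrm{next}}

\title{Metatheory of first-order actions:\\ two-state laws can hide any\\ nontrivial decidable complete theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laws about actions may entail static laws that were never stated. We ask which theories arise in this way from finitely many first-order laws, over a finite vocabulary and with no auxiliary fluents. For complete theories we give the exact answer. Suppose that actions may take arguments and that a law may be any first-order condition on two consecutive states. Then a complete theory is the set of static consequences of a finite action theory if and only if it is decidable and its models are not trivial, that is, not infinite structures definable from equality and finitely many elements. With only the customary static, effect and executability laws we obtain every recursively enumerable theory without finite models that defines a cancellative semigroup operation on its domain. This covers Peano arithmetic and ZF, and gives finite action theories that no consistent finite extension in the same vocabulary makes modular. Both results are versions of the Kleene--Craig--Vaught theorem in which the next state replaces the additional predicates.
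\end{abstract}

\tableofcontents

\section{Introduction}

An action theory contains static laws, which say what the possible states are, and laws that say how actions lead from one state to another. The second kind can restrict the states too. If an action has to be executable in some state but no outcome is compatible with its effects, then that state is impossible.

Herzig and Varzinczak~\cite{HV} call a static consequence that does not follow from the stated static laws an \emph{implicit static law}. The absence of such laws is their main requirement for a modular description. For propositional theories they give an algorithm that computes the implicit laws, so that the designer can inspect them and, if they are acceptable, add them to the description. They intend the analysis to apply to first-order formalisms as well.

This raises a basic question: what can the static consequences of a finite first-order action theory be? They form a recursively enumerable (r.e.) theory. If auxiliary fluents may be added and then ignored, the theorem of Kleene, Craig and Vaught~\cite{Kleene,CV} shows that every r.e.\ theory without finite models occurs. But modularity concerns all the fluents of a description, so none may be ignored. An action law sees only the present state and the next one, and the next one has to obey the same static consequences as the present one. One might therefore expect these consequences to be of a special form.

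We show that for complete theories there is just one obstacle besides decidability, namely that all but finitely many objects of an infinite domain are interchangeable (Theorem~\ref{th-complete}). This result allows actions with arguments, and arbitrary first-order laws on two consecutive states. If we keep to laws of the shapes used in~\cite{HV}, we still obtain every r.e.\ theory, complete or not, that has no finite models and defines a cancellative semigroup operation on its domain (Theorem~\ref{th-plain}). For instance, ZF is exactly the set of static consequences of finitely many such laws, with one action and the single fluent~$\in$.

The main idea is to use an action that merely permutes the objects. Its outcome is isomorphic to the present state, and hence possible. Yet the way in which the two states lie over each other can encode a truth definition for the first one, or a computation that checks its axioms.

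Section~\ref{prelim} fixes the framework and Section~\ref{results} states the two theorems. Section~\ref{storing} gives the coding methods, which are applied in Sections~\ref{plain} and~\ref{complete}. Earlier work is discussed in Section~\ref{related}. Three longer proofs are in the appendices.

\section{Preliminaries}\label{prelim}

\subsection{First-order action theories}

Let $\sigma$ be a finite relational vocabulary, whose symbols are the \emph{fluents}. Functions are represented by their graphs, and equality is always available. Let $\sigma'$ be a disjoint copy of $\sigma$. For a $\sigma$-formula $\psi$ we write $\psi'$ for its copy. Each action symbol $a$ takes a possibly empty tuple $\bar z$ of objects as arguments.

\begin{definition}
An \emph{action theory} $\T$ is a finite set of laws of the following kinds, where $\varphi$ and $\psi$ are $\sigma$-formulas:
\begin{itemize}
\item \emph{static laws}, which are $\sigma$-sentences;
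\item \emph{executability laws} $\varphi(\bar z)\to\poss{a(\bar z)}\top$;
\item \emph{effect laws} $\varphi(\bar x,\bar z)\to[a(\bar z)]\psi(\bar x,\bar z)$, called inexecutability laws if $\psi$ is~$\bot$;
\item \emph{transition laws} for $a(\bar z)$, which are formulas $\tau(\bar z)$ over $\sigma\cup\sigma'$.
\end{itemize}
$\T$ is \emph{plain} if it uses only the first three kinds.
\end{definition}

A model has a domain $D$ of any nonzero cardinality, a nonempty set of worlds, each carrying a $\sigma$-structure on $D$, and an accessibility relation for each $a(\bar d)$ with $\bar d$ in $D$. Laws hold at all worlds and for all values of their free variables. The transition law $\tau$ requires $\tau(\bar d)$ along every $a(\bar d)$-edge, with $\sigma$ read at the source and $\sigma'$ at the target.

Plain theories are the first-order counterparts of the theories in~\cite{HV}. An effect law amounts to the transition law $\forall\bar x(\varphi\to\psi')$. In the Situation Calculus, a transition law is a condition on $s$ and $\mathit{do}(a,s)$ guarded by $\mathit{Poss}(a,s)$. Frame axioms are effect laws, so we need no separate mechanism for them.

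\begin{definition}
The \emph{static part} $\St(\T)$ is the set of $\sigma$-sentences true at all worlds of all models of $\T$. We call $\T$ \emph{modular} if $\St(\T)$ follows from the static laws of $\T$.
\end{definition}

This is Postulate \textbf{PS*} of~\cite{HV}. By the usual translation into two-sorted first-order logic, $\St(\T)$ is r.e.

\begin{example}\label{ex-descent}
Take the static law $\exists x\,P(x)$ together with
\[
P(z)\to\poss{a(z)}\top,\qquad [a(z)]\neg P(z),\qquad \neg P(x)\to[a(z)]\neg P(x).
\]
A finite $P$ could be emptied by repeated executions. So for each $n\ge2$, ``$P$ has at least $n$ elements'' is an implicit static law.
\end{example}

\subsection{Results from model theory}

Theories are deductively closed, and ``definable'' allows parameters unless we say otherwise. We use standard facts on indiscernibles, forking and $\omega$-categoricity, and the following three results.

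\begin{fact}[\cite{Kleene,CV}; see also {\cite[Theorem~3.3]{PV}}]\label{KCV}
Let $U$ be an r.e.\ $\sigma$-theory without finite models. There is a sentence $\chi$, with finitely many additional relation symbols, such that $\chi\models U$ and every model of $U$ expands to a model of $\chi$.
\end{fact}

A relation has \emph{bounded degree} if, for some $d$, each element occurs in at most $d$ of its tuples. A complete stable theory with infinite models is \emph{weakly minimal} if every forking extension of a 1-type is algebraic. Algebraic closure $\mathrm{acl}$ then satisfies exchange and determines independence. Such a theory has \emph{trivial forking} if no three elements are dependent but pairwise independent over any set.

\begin{fact}[{\cite[Theorem~3.3]{Las}}]\label{Laskowski}
In a model of a weakly minimal theory with trivial forking, every definable relation is a Boolean combination of definable relations of bounded degree, applied to subtuples of its variables.
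\end{fact}

Distances, balls and components of a structure refer to its Gaifman graph, which joins two elements if they occur together in a tuple of some relation.

\begin{fact}[\cite{Hanf}]\label{Hanf}
Two structures with finitely many relations, all of bounded degree, are elementarily equivalent if each isomorphism type of pointed ball occurs in both the same finite number of times, or infinitely often in both.
\end{fact}

\section{What can be left implicit}\label{results}

\begin{definition}
A structure is \emph{trivial} if it is infinite and has a finite subset $K$ such that every permutation fixing $K$ pointwise is an automorphism.
\end{definition}

Equivalently, it is infinite and its relations are definable from equality and finitely many elements. So triviality is preserved by elementary equivalence.

\begin{theorem}\label{th-complete}
A complete $\sigma$-theory $U$ is the static part of an action theory over $\sigma$ if and only if $U$ is decidable and its models are not trivial.
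\end{theorem}

\begin{theorem}\label{th-plain}
Let $U$ be an r.e.\ $\sigma$-theory without finite models. Suppose that some formula without parameters defines, in every model of $U$, an associative operation on the whole domain that is cancellative on both sides. Then $U$ is the static part of a plain action theory over $\sigma$ with one action symbol.
\end{theorem}

Theorem~\ref{th-plain} covers every r.e.\ theory of infinite groups, rings, fields or Boolean algebras. In both theorems the action theory can be taken to have no static laws at all, at the price of one more action $b$: replace each static law $\varphi$ by $\poss b\top$ and $\neg\varphi\to[b]\bot$. Every sentence of $U$ that is not valid is then an implicit static law.

One direction of Theorem~\ref{th-complete} can be settled at once.

\begin{lemma}\label{necessity}
If $U=\St(\T)$ is complete, then it is decidable and its models are not trivial.
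\end{lemma}
\begin{proof}
A complete r.e.\ theory is decidable. Suppose its models are trivial. Then each has the form $M(D,\bar c)$, where the fluents are defined on an infinite set $D$ by fixed equality formulas from a tuple $\bar c$ of distinct elements.

Consider the following statement about a set $D$. Every $M(D,\bar c)$ satisfies the static laws, and whenever an executability law for $a(\bar d)$ applies in it, there is a tuple $\bar e$ such that the step to $M(D,\bar e)$ obeys all effect and transition laws for $a(\bar d)$. This is one sentence in the language of equality. It holds in the domain of any model of $\T$, because all choices of $\bar c$ are symmetric. That domain is infinite, so the sentence also holds in all sufficiently large finite sets. For such a finite $D$ the structures $M(D,\bar c)$, with all steps that obey the laws, form a model of $\T$. Hence $U$ has a finite model, a contradiction.
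\end{proof}

\section{Storing information in the next state}\label{storing}

For a permutation $\pi$ of a structure $N$, let $N^\pi$ be the structure on the same domain in which $R(\bar e)$ holds iff $N\models R(\pi\bar e)$. We regard $(N,N^\pi)$ as a structure over $\sigma\cup\sigma'$. If $X$ is definable in $N$, then $\pi^{-1}X$ is definable in $N^\pi$ by the same formula, with the parameters moved by $\pi^{-1}$.

\begin{definition}
A sentence $\tau$ over $\sigma\cup\sigma'$ \emph{presents} $U$ if $\tau\models U$ and every model of $U$ is elementarily equivalent to some $N$ that has a permutation $\pi$ with $(N,N^\pi)\models\tau$.
\end{definition}

\begin{lemma}\label{present}
If $\tau$ presents $U$, then $U$ is the static part of the action theory consisting of $\poss a\top$ and the transition law $\tau$.
\end{lemma}
\begin{proof}
Every world has a successor and therefore satisfies $U$. Conversely, let $(N,N^\pi)\models\tau$. Take as worlds the $N^\gamma$, for all permutations $\gamma$, with an edge from $N^\gamma$ to $N^{\pi\gamma}$. Each edge is isomorphic to $(N,N^\pi)$. So this is a model, and $N$ is one of its worlds.
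\end{proof}

We have two ways of storing information in $\pi$.

\subsection{Wide formulas}

\begin{definition}
A formula $\varphi(x,\bar y)$ is \emph{wide} in $M$ if, in some elementary extension of $M$, infinitely many instances $\varphi(x,\bar b)$ define sets with pairwise infinite symmetric differences.
\end{definition}

For example, $x<y$ is wide in every infinite linear order.

\begin{lemma}\label{wide}
Fix $\varphi$ and a finite list of arities. There are finitely many lists of formulas over $\sigma\cup\sigma'$ with the following property. If $\varphi$ is wide in $M$, then there is a countable $N\equiv M$ such that every list of relations on $N$ of the given arities is defined in some $(N,N^\pi)$, with parameters, by one of these lists.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-wide}.
\end{proof}

\begin{corollary}\label{cor-wide}
If $U$ is r.e.\ and one formula is wide in all its models, then some sentence presents $U$.
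\end{corollary}
\begin{proof}
$U$ has no finite models. In the sentence $\chi$ of Fact~\ref{KCV}, replace the additional relations by a list from Lemma~\ref{wide} and quantify the parameters existentially. Let $\tau$ be the disjunction over all the lists.
\end{proof}

\subsection{Stars}

Algebraically closed fields, for instance, have no wide formula. For such structures we use sparse graphs instead.

\begin{definition}
Let $\rho_1,\dots,\rho_m$ be symmetric irreflexive relations of bounded degree. Two elements are \emph{adjacent} if some $\rho_j$ relates them. A \emph{star} consists of a \emph{centre} $b$ and pairwise non-adjacent \emph{leaves} $\ell_1,\dots,\ell_m$ such that $\rho_i(b,\ell_j)$ holds iff $i=j$. The relations form an \emph{$m$-star system} if infinitely many elements are centres of stars.
\end{definition}

A formula $\delta(x,y)$ in the symbols $\rho_j,\rho_j'$ is \emph{local} if $y$ and all quantified variables are restricted to a fixed distance from $x$ in the graph $\bigcup_j(\rho_j\cup\rho_j')$.

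\begin{lemma}\label{stars}
For every $q$ there are $m$ and local formulas $\delta_1,\dots,\delta_q$ with the following property. Let $N$ be a countable set with an $m$-star system, and let $g_1,\dots,g_q$ be partial injections of $N$. Then for some $\pi$, each $\delta_i$ defines $g_i$ in $(N,N^\pi)$.

Moreover, let $z_1,\dots,z_m$ be distinct, and let $m$ stars be given whose centres are at distance at least $4$ from each other and from all $z_j$. Then $\pi$ can be chosen to exchange each $z_j$ with the third leaf of the $j$-th star.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-stars}.
\end{proof}

\section{Plain action theories}\label{plain}

\begin{proof}[Proof of Theorem~\ref{th-plain}]
Write $*$ for the operation. Let $v\backslash w$ be the $y$ with $v*y=w$, and $w/v$ the $y$ with $y*v=w$. If there is no such $y$, let the value be $w$.

\medskip\noindent\emph{Step 1: auxiliary injections suffice.}
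Skolemize the sentence $\chi$ of Fact~\ref{KCV}. Replace each additional relation by an equation between two new functions, and each Skolem constant by a new unary function applied to a variable $z_1$.

Let $N$ be a countable model of $U$. There are injections $g,h$ of $N$ such that $(x,y)\mapsto g(x)*h(y)$ is injective. Indeed, choose their values one at a time; by cancellation only finitely many choices are excluded at each step. Hence every function on $N$ is a unary function applied to iterated pairs. Similarly, for each unary function $u$ there is an injection $g_u$ such that $h_u(x)=g_u(x)*u(x)$ is injective, and then $u(x)=g_u(x)\backslash h_u(x)$.

Substituting these terms gives a universal formula $\chi_1(z_1)$ in $\sigma$, $*$, $\backslash$ and unary function symbols $g_1,\dots,g_q$. If $*$ is a cancellative operation and $\chi_1$ holds for some total functions $g_i$, then $U$ holds. Conversely, each countable model of $U$ satisfies $\chi_1$ for suitable injections $g_i$, whatever the value of $z_1$. Take $m$ and $\delta_1,\dots,\delta_q$ from Lemma~\ref{stars}.

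\medskip\noindent\emph{Step 2: a star system.}
For a tuple $\bar z=z_1,\dots,z_m$ put
\[
\rho_j(x,y)\iff x\neq y\ \wedge\ (y=x*z_j\ \vee\ x=y*z_j).
\]
These relations have bounded degree. Let $\Good(\bar z,\bar b)$ say that every element $x$ is the centre of a star with leaves $x*z_1,\dots,x*z_m$, and that $b_1,\dots,b_m$ are at distance at least $4$ from each other and from all $z_j$.

We claim that $U\models\exists\bar z\bar b\,\Good$. A cancellative semigroup has at most one idempotent, which we denote by $1$ if it exists, and $x*v=x$ implies $v=1$. So the first condition holds provided $\bar z$ satisfies none of the equations
\[
z_i=1,\qquad z_i=z_j,\qquad z_i*z_j=1,\qquad z_i*z_k=z_j\qquad(i\neq j).
\]
In each of them some variable occurs once and is determined by the others. Thus only $O(n^{m-1})$ of the $n^m$ tuples from an $n$-element set are excluded, and a suitable $\bar z$ exists. Then $\bar b$ exists because the domain is infinite and the degrees are bounded.

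\medskip\noindent\emph{Step 3: the action theory.}
The static laws say that $*$ is a cancellative semigroup operation and that $\exists\bar z\bar b\,\Good$. The executability law is $\Good(\bar z,\bar b)\to\poss{a(\bar z,\bar b)}\top$. Let $w_j$ abbreviate the term $b_j*z_3$, and define $\rho_j'$ like $\rho_j$, but from $*'$ and $w_j$. The transition law $\tau(\bar z,\bar b)$ says that the $\delta_i$ define total functions that satisfy $\chi_1(z_1)$.

Every world has a successor, and so satisfies $U$ by Step~1. Conversely, let $N$ be a countable model of $U$ and let $\Good(\bar z,\bar b)$ hold. Lemma~\ref{stars} gives a permutation $\pi$ that codes the injections of Step~1 and exchanges $z_j$ with $w_j$. By the latter property, our $\rho'_j$ is the pullback of $\rho_j$ along $\pi$. Hence $(N,N^\pi)\models\tau(\bar z,\bar b)$. The copies of $N$ on its domain, with all steps that obey $\tau$, therefore form a model. So the static part is $U$.

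\medskip\noindent\emph{Step 4: reduction to effect laws.}
Assume the static laws in both states. The neighbours of $x$ in $\bigcup_j(\rho_j\cup\rho_j')$ are the values, other than $x$, of the terms $x*z_j$, $x/z_j$, $x*'w_j$ and $x/'w_j$. Being local, $\delta_i(x,y)$ is thus equivalent to a quantifier-free formula in these operations, and it implies that $y$ is one of finitely many terms in $x,\bar z,\bar b$. So totality and functionality of $\delta_i$ are universal statements. So is $\chi_1$, once the $g_i$ are unnested and replaced by the $\delta_i$.

Thus $\tau$ is universal in fluents and total operations, each of which is definable in one of the two states. Unnest these operations and pass to clauses. Each literal is now a $\sigma$-formula or a $\sigma'$-formula. Each clause therefore has the form $\forall\bar x(\varphi\to\psi')$, and is an effect law.
\end{proof}

\begin{corollary}\label{ZF}
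Each of PA and ZF is the static part of a plain action theory $\T$ in its own vocabulary, with one action and no action arguments. No consistent action theory over that vocabulary that contains $\T$ is modular.
\end{corollary}
\begin{proof}
For PA use addition, with $z_j=2j-1$ and $b_j=10mj$. For ZF use symmetric difference, with $z_j=\{j\}$ and $b_j=\{m+j\}$. These elements are definable without parameters and provably satisfy $\Good$. So we can drop the arguments, use the executability law $\poss a\top$, and put the definitions of $\bar z,\bar b$ into the antecedents of the effect laws.

Action theories are finite. The static part of a consistent modular extension would thus be a consistent, finitely axiomatizable extension of PA or ZF in the same vocabulary. There is none~\cite{RN,Mon}.
\end{proof}

\section{Complete theories}\label{complete}

We now finish the proof of Theorem~\ref{th-complete}. Let $U$ be complete and decidable, with models that are not trivial. If $U$ has a finite model, one static law axiomatizes it. If it has a wide formula, Corollary~\ref{cor-wide} and Lemma~\ref{present} apply. So assume that its models are infinite and that no formula is wide.

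Then $U$ is weakly minimal. Indeed, a non-algebraic type cannot separate two sets with finite symmetric difference, so over any model there are at most $2^{\aleph_0}$ non-algebraic 1-types. Hence $U$ is stable. Moreover, every non-algebraic global 1-type has boundedly many conjugates, and therefore does not fork over $\emptyset$.

Say that $U$ \emph{has stars} if for each $m$ some model of $U$ has a definable $m$-star system. Say that $U$ is \emph{finite over injections} if it follows from a sentence $\chi^*$ with additional binary symbols that has a model in which these symbols denote partial injections. Additional unary predicates are allowed too, since they can be viewed as partial identities.

\begin{lemma}\label{combine}
If a complete theory $U$ has stars and is finite over injections, then some sentence presents $U$.
\end{lemma}
\begin{proof}
Let $\chi^*$ have $q$ additional symbols, and assume it states that they are partial injections. Take $m$ from Lemma~\ref{stars}. As $U$ is complete, $\chi^*$ is consistent with the type of the parameters of an $m$-star system. Apply Lemma~\ref{stars} to a countable model of both. Let $\tau$ be $\chi^*$ with the $\delta_i$ substituted for the additional symbols, and with the parameters of the $\rho_j$ and $\rho'_j$ quantified existentially.
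\end{proof}

\subsection{Nontrivial forking}

\begin{lemma}\label{nontrivial}
If $U$ does not have trivial forking, then it has stars and is finite over injections.
\end{lemma}
\begin{proof}
Work in a large saturated model. By exchange there are elements $u,v$ and a nonempty tuple $\bar c$ that together form a minimal dependent set. In particular $u$ and $v$ are interalgebraic over $\bar c$. So some formula $\rho(x,y,\bar z)$ holds of $(u,v,\bar c)$ and defines, for every $\bar z$, a symmetric irreflexive relation of bounded degree.

Choose conjugates $(v_j,\bar c_j)$, $j\ge1$, of $(v,\bar c)$ over $u$ such that the sequence $u\,\bar c_1\bar c_2\cdots$ is independent. By exchange,
\[
v_j\notin\mathrm{acl}\bigl(u,(\bar c_i)_{i\neq j}\bigr),
\]
whereas this set contains every $v_i$ with $i\ne j$. Put $\rho_i=\rho(x,y,\bar c_i)$. For $i\neq j$ it follows that $\rho_i$ relates $v_j$ neither to $u$ nor to any other $v_k$. By symmetry, no $\rho_i$ relates two of the $v_k$. So for each $m$, the element $u$ is the centre of a star for $\rho_1,\dots,\rho_m$ with leaves $v_1,\dots,v_m$. Since $u$ is not algebraic over $C=\bigcup_j\bar c_j$, there are infinitely many centres. Thus $U$ has stars.

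Take conjugates $(u^n,v^n_1,v^n_2,\dots)$, $n\in\omega$, of $(u,v_1,v_2,\dots)$ over $C$, with the $u^n$ independent over $C$. Let $j(n)$ take each positive value infinitely often, and define a partial injection by $g(u^n)=v^n_{j(n)}$. In the expansion by $g$, the formula $\rho(x,g(x),\bar c_j)$ defines $\{u^n:j(n)=j\}$. So $\rho(x,g(x),\bar z)$ is wide.

Apply Lemma~\ref{wide} in the vocabulary $\sigma\cup\{g\}$. It gives a model $N$ of $U$, a partial injection $g$ and a permutation $\pi$ such that relations satisfying the sentence $\chi$ of Fact~\ref{KCV} are definable in $(N,g,\pi)$. To obtain $\chi^*$, substitute their definitions into $\chi$ and quantify the parameters existentially.
\end{proof}

\subsection{Trivial forking with large components}\label{large}

From now on $U$ has trivial forking. By Fact~\ref{Laskowski}, in a model of $U$ the fluents are Boolean combinations of finitely many relations $E_1,\dots,E_t$ of bounded degree, definable from a tuple $\bar c$. Include the singletons $\{c_i\}$ among them. Let $\Fr(\bar z)$ say that the relations defined in the same way from $\bar z$ obey the same degree bound and yield the fluents by the same combinations.

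The theory $U+\Fr(\bar c)$ is consistent and decidable. By the effective completeness theorem it has a countable model $(N,\bar c)$ with a decidable elementary diagram. Put $N^\circ=(N;E_1,\dots,E_t)$. We have:
\begin{quote}
$(\dagger)$ If $M\models\Fr(\bar d)$, and the relations $E_i$ defined in $M$ from $\bar d$ form a structure elementarily equivalent to $N^\circ$, then $M\models U$.
\end{quote}

Adding injections to $N^\circ$ keeps its degree bounded, so we do not try to code a truth definition. We let a Turing machine check the axioms instead.

\begin{lemma}\label{machine}
If $U$ has trivial forking, then it is finite over injections.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-machine}.
\end{proof}

Suppose there is no finite bound on the size of the components of $N^\circ$. Then for each $m$, infinitely many elements begin a geodesic of length $2m-1$. Let $\rho_j$ relate the elements at distance exactly $2j-1$. The points at odd positions on such a geodesic are at even distances from one another, so they are the leaves of a star. Hence $U$ has stars, and Lemmas~\ref{combine} and~\ref{present} apply.

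\subsection{Trivial forking with small components}

It remains to treat components of bounded size. They have finitely many isomorphism types. Let $K$ be the union of the components whose type occurs finitely often. It is finite and contains $\bar c$. Let $O_1,\dots,O_n$ be the orbits of $\mathrm{Aut}(N^\circ)$ outside $K$. Each is infinite, and is defined by the isomorphism type of the pointed component.

$N^\circ$ is $\omega$-categorical, and hence so is $U$. Choose a formula $\theta(\bar z)$ isolating the type of $\bar c$. Let it also state $\Fr(\bar z)$, and that the structure defined from $\bar z$ consists of one copy of $K$ and of copies of the remaining components. Then $K$ and the $O_i$ are defined from $\bar z$ wherever $\theta(\bar z)$ holds. By $(\dagger)$, such a structure satisfies $U$ as soon as all its $O_i$ are infinite.

We use the static law $\exists\bar z\,\theta$, executability laws $\theta(\bar z)\to\poss{a_i(\bar z)}\top$, and transition laws $\theta'(\bar z)\wedge\tau_i(\bar z)$. The $\tau_i$ have to force all orbits to be infinite. In addition, each $\tau_i(\bar c)$ has to hold in $(N,N^\pi)$ for some $\pi$ fixing $K$ pointwise. This suffices for the copies of $N$ to form a model, because every tuple satisfying $\theta$ in $N$ is the image of $\bar c$ under an automorphism.

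\medskip\noindent\emph{Case $n\ge2$.} For $1\le i\le n$ let $\tau_i$ say that $O_i'\subsetneq O_i$. As in Example~\ref{ex-descent}, repeating $a_i(\bar z)$ shows that $O_i$ is infinite. The required permutation exists because $O_i$ and $N\setminus(K\cup O_i)$ are both infinite.

\medskip\noindent\emph{Case $n=1$.} All components outside $K$ are isomorphic, of size $k$ say. Since $N$ is not trivial, $k\ge2$. For $i=0,1$ let $\tau_i$ say that $K'=K$ and that, in the union of the two Gaifman graphs outside $K$, exactly $i$ components have $k$ elements and all others have $2k$. In a finite domain, the number of elements outside $K$ would be congruent to both $0$ and $k$ modulo $2k$. So $O_1$ is infinite. To find $\pi$, leave $K$ and $i$ further components alone, arrange the others in pairs, and exchange one element between the two members of each pair.

\medskip
Together with Lemmas~\ref{necessity} and~\ref{nontrivial}, this proves Theorem~\ref{th-complete}.\qed

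\medskip
Several actions, and actions with arguments, were used only in this last subsection. In all other cases with infinite models, one action without arguments suffices, and its outcome can be taken isomorphic to its source.

\section{Related work}\label{related}

Pirri and Reiter~\cite{PR} show that a basic action theory without state constraints is satisfiable whenever its initial database and unique name axioms are. Lin and Reiter~\cite{LR} study how state constraints give rise to ramifications and qualifications. Calvanese, De Giacomo and Soutchanski~\cite{CDS} prove that satisfiability becomes undecidable once even simple description logic constraints are added. These works do not ask which theories can be entailed.

The question comes from Herzig and Varzinczak~\cite{HV}, who single out the static consequences as an object to be computed. They suggest that their algorithm also terminates for finite first-order theories without function symbols. For a fixed finite set of objects this reduces to the propositional case. For arbitrary domains, Example~\ref{ex-descent} already shows that there need not be a finite answer. Corollary~\ref{ZF} shows more: there may be no consistent repair by finitely many additional laws of any kind over the same fluents.

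In logic, the closest result is Fact~\ref{KCV}, on which we build. One additional binary predicate suffices for it, while unary predicates in general do not~\cite{CV,PV}. There the additional predicate can be interpreted freely. In our setting the additional structure must itself be a model of the theory being axiomatized. Vaught~\cite{Vaught} and Visser~\cite{Visser} obtain another kind of finite presentation within the original vocabulary, by an axiom scheme, for r.e.\ theories that directly interpret a weak set theory. Theorem~\ref{th-complete} needs no coding power in the theory.

Shelah~\cite{Shelah} classifies quantification over the relations that satisfy a first-order sentence, where several such relations may be used at once. Braunfeld and Laskowski~\cite{BL} determine when a model overlaid with a further relation defines arbitrary graphs after an expansion by unary predicates. The idea of laying two equivalence relations across each other, used in Appendix~\ref{app-wide}, appears in their Proposition~5.2. Lemma~\ref{wide} differs in two respects, both needed here: no unary predicates are added, and the coded relations live on the whole domain.

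Enforcing an r.e.\ list of conditions by local rules, as in Appendix~\ref{app-machine}, follows the pattern of Higman's embedding theorem~\cite{Higman} and of the simulation theorems of symbolic dynamics~\cite{Hochman,BS}. Trivial structures are familiar as the exception in Knight's theorem on degree spectra~\cite{Knight}.

\section{Conclusion}

With first-order laws on two consecutive states, a finite action theory can have as its static part any decidable complete theory whose models are not trivial, and no other complete theory. Laws of the customary shapes already produce arithmetic and set theory. A method that makes implicit laws explicit in first-order domains must therefore restrict the laws or the domains, or else enlarge the vocabulary.

Two questions remain open. We do not know whether Theorem~\ref{th-complete} holds for plain action theories. For incomplete theories we have only the sufficient conditions of Theorem~\ref{th-plain} and Corollary~\ref{cor-wide}, and no characterization.

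\appendix

\section{Proof of Lemma~\ref{wide}}\label{app-wide}

\paragraph{The model.}
Work in a large saturated extension of $M$. Substitute parameters for variables of $\bar y$ for as long as $\varphi$ stays wide, and let $r\ge1$ variables remain. Take $2^{2r+5}$ instances with pairwise infinite differences. The Boolean algebra that they generate has at least $2r+5$ infinite atoms.

Choose a sequence $(\bar b_i)_{i\in\mathbb Q}$, indiscernible over all parameters used so far, whose instances have pairwise infinite differences. By indiscernibility there is one atom $A$ on which all these differences are infinite. Let $B_s$ be the set of $s$-th coordinates of the $\bar b_i$. No coordinate is constant, by the choice of $r$. So the $B_s$ are infinite, any two are equal or disjoint, and each lies within one atom. Put $B=\bigcup_sB_s$ and $\mathcal B=B_1\times\dots\times B_r$.

We claim that if $\bar d\in\mathcal B$ and $\bar d\ne\bar b_i$, then $\varphi(x,\bar d)$ and $\varphi(x,\bar b_i)$ differ on infinitely many elements of $A$. Suppose not. For some $s$ and some $j\ne i$, the $s$-th coordinate of $\bar d$ is that of $\bar b_j$. Apply order automorphisms of $\mathbb Q$ that fix $j$ and move $i$. This gives infinitely many tuples with the same $s$-th coordinate, whose instances agree almost everywhere on $A$ with those of distinct $\bar b_{i'}$. So one more parameter could have been substituted, a contradiction.

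For each such pair $(i,\bar d)$, saturation gives infinitely many elements of $A\setminus B$ that lie in the difference and have the same type over $B$ and the parameters. Let $N$ be a countable elementary submodel containing the parameters, $B$, and infinitely many of these elements for each pair. From now on we work in $N$.

Write $e\approx e'$ if $\varphi(e,\bar d)\leftrightarrow\varphi(e',\bar d)$ for all $\bar d\in\mathcal B$. Let $H\subseteq A\setminus B$ contain one element of each $\approx$-class that has infinitely many elements in $A\setminus B$. Then:
\begin{quote}
$(*)$ Each $\bar b_i$ is determined, among the tuples in $\mathcal B$, by the set $\{u\in H:\varphi(u,\bar b_i)\}$.
\end{quote}
In particular $H$ is infinite.

Let $k\le r$ be the number of distinct sets $B_s$. Choose infinite atoms $X_1,\dots,X_{k+4}$, different from $A$ and disjoint from $B$. Put
\[
X=X_1\cup\dots\cup X_{k+4},\qquad V=X_{k+1}\cup\dots\cup X_{k+4},\qquad F=N\setminus(X\cup B\cup H).
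\]
Define $h:F\to H$ by sending $e$ to the element of $H$ equivalent to it, or to a fixed $u_0\in H$ if there is none. All fibres of $h$ are infinite.

\paragraph{The permutation.}
Identify $V$ with $\omega$. Write each $n\ge1$ as $2^{\lambda(n)}(2\mu(n)+1)$, so that $\lambda(n),\mu(n)<n$. Split $H$ into infinite sets $H_1,H_2,H_3$. Assign to each $u\in H$ a finite set $S(u)\subseteq V$, so that $H_1$, $H_2$ and $H_3$ enumerate without repetition the sets of the forms
\[
\{0,\dots,n\},\qquad\{\lambda(n),n\},\qquad\{\mu(n),n\},
\]
respectively. Let $\Gamma=\{(u,n)\in H\times V:n\notin S(u)\}$. Both projections of $\Gamma$ are onto and have infinite fibres. Let $P$ be an infinite and co-infinite subset of $H_1$, to be chosen last. Define $\pi$ in three parts.
\begin{enumerate}
\item It maps $X_1,\dots,X_k$ onto the distinct sets $B_s$, and $V$ onto $H$.
\item Choose bijections $\alpha,\beta:F\to\Gamma$ such that the first component of $\alpha(e)$ is $h(e)$ and the second component of $\beta(e)$ is $\pi^{-1}h(e)$. On $F$ let $\pi=\beta^{-1}\alpha$. Then
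\[
\alpha(e)=\bigl(h(e),\ \pi^{-1}h(\pi e)\bigr).
\]
\item It maps the distinct sets $B_s$ and the four sets $P$, $H_1\setminus P$, $H_2$, $H_3$ onto $X_1,\dots,X_{k+4}$.
\end{enumerate}
Only the third part depends on $P$.

\paragraph{Decoding.}
In $(N,N^\pi)$ the sets $X_c$ are definable from the first state, and the sets $\pi^{-1}X_c$ from the second. So $V$, $F$, $P$, the $B_s$ and the $H_t$ are definable. The first state now defines $h$. The second defines $\pi^{-1}h\pi$ by the same formula, with $\pi^{-1}B_s$ and $V$ in place of $B_s$ and $H$. Hence $\alpha$, its range $\Gamma$, and the relation $n\in S(u)$ are definable.

From $H_1$ we obtain the order of $V$. From $H_2$ and $H_3$ we obtain $\lambda$ and $\mu$, and with them a pairing function on $V$. The definable set $\{\max S(u):u\in P\}$ can be made any infinite and co-infinite subset of $V$. With pairing and padding, such a set codes any given finite list of relations on $V$, by formulas that depend only on the arities.

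It remains to give every element of $N$ a name in $V$. Name $n\in V$ by $n$, name $u\in H_t$ by $(t,\max S(u))$, and name $e\in F$ by the names of the components of $\alpha(e)$. Enumerate $\mathbb Q$ as $i_0,i_1,\dots$, and include among the coded relations
\[
\{(u,n)\in H\times V:\varphi(u,\bar b_{i_n})\}\quad\text{and}\quad\{(v,n)\in V\times V:\varphi(\pi v,\bar b_{i_n})\},
\]
the first through the names of the elements of $H$. By $(*)$, the maps $n\mapsto\bar b_{i_n}$ and $n\mapsto\pi^{-1}\bar b_{i_n}$ become definable. Name an element of $B$ or of $\pi^{-1}B$ by the least pair $(n,s)$ such that it is the $s$-th coordinate of the $n$-th tuple.

Tagging the five kinds of names and applying the pairing gives a definable injection $\nu:N\to V$. Neither its values nor the two displayed relations depend on $P$. We may therefore choose $P$ so that it also codes the $\nu$-images of the given relations on $N$, and these become definable.

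Apart from $\varphi$ and the arities, the formulas used depend only on which variables were substituted, which atoms were chosen, and which $B_s$ coincide. There are finitely many possibilities.\qed

\section{Proof of Lemma~\ref{stars}}\label{app-stars}

Put $m=5+8(q+2)$. Choose an infinite set $H$ of centres at pairwise distance at least $4$. For each $b\in H$ fix a star with leaves $\ell_{b,1},\dots,\ell_{b,m}$, and put $\ell_{b,0}=b$. Different stars are disjoint and have no edges between them, and every element is adjacent to at most one member of $H$. Let
\[
Z=\{\ell_{b,j}:j\le2\},\qquad W=\{\ell_{b,j}:j\ge6\},\qquad F=N\setminus(Z\cup W).
\]
Let $\tg(e)$ be the least $j$ such that $\rho_j(b,e)$ for some $b\in H$, or $0$ if there is none. Thus $\tg(\ell_{b,j})=j$. Let $\nx(3)=4$, $\nx(4)=5$, and $\nx(j)=3$ otherwise. Note that $\nx(\nx(j))\ne j$ for all $j$.

\paragraph{The permutation.}
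On $Z$ let $\pi$ be the identity. On $W$ let $\pi(\ell_{b,j})=\ell_{f_j(b),j}$, where $f_6,\dots,f_m$ are fixed-point-free permutations of $H$, to be chosen last.

On $F$ the permutation exchanges the members of pairs, which we form in $\omega$ steps. Take the first unpaired $e\in F$. Choose $b\in H$ such that both $b$ and $\ell=\ell_{b,\nx(\tg(e))}$ are different from, and not adjacent to, $e$ and all elements paired so far. Only finitely many $b$ are excluded. Pair $e$ with $\ell$, and call $\ell$ the \emph{chosen leaf} of the pair.

For the last assertion of the lemma, include the given stars among ours and keep the other centres at distance at least $4$ from the $z_j$. Then the $z_j$ are in $F$ and have tag $0$, and we can begin by pairing them with the third leaves of the given stars.

\paragraph{Recognizing the centres.}
Call $\{x,y\}$ a \emph{double edge} if $x,y$ are adjacent and so are $\pi x,\pi y$. We claim that the double edges are exactly the $\{b,\ell_{b,1}\}$ and $\{b,\ell_{b,2}\}$. These clearly are double edges. Let $\{x,y\}$ be any double edge.
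\begin{itemize}
\item Suppose $x,y\in F$. Partners are not adjacent, so $x$ and $y$ belong to different pairs. The chosen leaf of the later pair is then adjacent to a member of the earlier one, which we excluded.
\item Suppose $x\in F$ and $y\notin F$. The chosen leaf among $x,\pi x$ is adjacent to $y$ or to $\pi y$. Its only neighbour outside $F$ is its centre $b$, so $y=\pi y=b$. Then both members of the pair are adjacent to $b$, which we excluded.
\item Otherwise $\{x,y\}=\{b,\ell_{b,j}\}$ with $j\le2$ or $j\ge6$. For $j\ge6$ the element $\pi\ell_{b,j}$ lies in another star, and is not adjacent to $\pi b=b$.
\end{itemize}
This proves the claim. So in $(N,N^\pi)$ the set $Z$ consists of the elements on a double edge, and $H$ of those on two. As $\pi$ fixes $H$ pointwise, both $\tg(e)$ and $\tg(\pi e)$ are definable.

\paragraph{Names.}
An element $e\notin Z$ is in $W$ iff both tags are at least $6$. Hence each $f_j$ is definable: $f_j(b)=c$ iff $\rho_j(b,e)$ and $\rho_j'(c,e)$ for some $e\in W$. For $e\in F$, exactly one of
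\[
\tg(e)=\nx(\tg(\pi e)),\qquad \tg(\pi e)=\nx(\tg(e))
\]
holds, and it tells whether $e$ or $\pi e$ is the chosen leaf.

Name $e$ by $(b,j,0)$ if $e=\ell_{b,j}$ is in $Z\cup W$ or is a chosen leaf. Name it by $(b,j,1)$ if $\pi e=\ell_{b,j}$ is a chosen leaf. This naming is total, injective and definable, and it does not depend on the $f_j$.

Fix injections $u_0,u_1:H\to H$ with disjoint ranges. Assign to the pairs $(j,\varepsilon)$ distinct words of one common length in $u_0,u_1$. If $e$ is named $(b,j,\varepsilon)$, let $\nu(e)$ be the result of applying the corresponding word to $b$. Then $\nu:N\to H$ is injective and independent of the $f_j$. It suffices to make definable the $q+2$ partial injections $u_0$, $u_1$ and $\nu g_i\nu^{-1}$ of $H$.

\paragraph{Choice of the $f_j$.}
Every partial injection of $H$ is the union of two whose domains and ranges are co-infinite. Each of these is the intersection of two permutations: extend it in two ways that differ everywhere outside its domain. Each permutation $p$ is a product $(pf^{-1})f$ of two fixed-point-free ones: construct, by back and forth, a permutation $f$ with $f(x)\notin\{x,p(x)\}$ for all $x$. So eight of the $f_j$ define any one partial injection by a fixed formula, and we have $8(q+2)$ of them.

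Every definition above moves only a bounded distance along edges of the two states. So the resulting formulas $\delta_i$ can be taken local.\qed

\section{Proof of Lemma~\ref{machine}}\label{app-machine}

We use $N$, $N^\circ$ and $\Fr$ from Section~\ref{large}.

\paragraph{Reduction to one-variable clauses.}
Identify the domain computably with $\mathbb Z$. Put $s(n)=n+1$ and $\Zero=\{0\}$. The neighbours of an element in $N^\circ$ can be computed. So a greedy edge colouring gives computable involutions $f_1,\dots,f_k$ such that every neighbour of $x$ is some $f_j(x)$. Let $f_0$ be the identity. For each $n$-ary relation $E$ of $N^\circ$ and each $\bar\jmath=j_2,\dots,j_n$, let $P_{E,\bar\jmath}(x)$ hold iff $E(x,f_{j_2}x,\dots,f_{j_n}x)$.

Let $\alpha(\bar z)$ state the following: $\Fr(\bar z)$ holds, $s$ is a permutation, the $f_j$ are involutions, $\Zero$ is a singleton, and each $E$, as defined from $\bar z$, consists of the tuples $(x,f_{j_2}x,\dots,f_{j_n}x)$ with $P_{E,\bar\jmath}(x)$. Under $\alpha$, the elements of a ball around $x$ are values of finitely many terms in $x$. So for each type of pointed ball we can compute a quantifier-free formula $\beta(x)$, in the $f_j$ and the $P_{E,\bar\jmath}$, saying that $x$ has that type.

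Let $\Omega$ be the set of sentences of the following forms that are true in our model, where $I\subseteq\mathbb Z$ is finite and possibly empty:
\[
\forall x\ s^nx\ne x,\qquad
\forall x\bigl(\Zero(x)\to\beta(s^nx)\bigr),\qquad
\forall x\Bigl(\beta(x)\to\bigvee_{n\in I}\Zero(s^{-n}x)\Bigr).
\]
$\Omega$ is decidable, because the elementary diagram of $N$ is. In a model of $\alpha$ and $\Omega$, the elements $s^n(0)$ are distinct, and $s^n(0)$ has the same ball types as $n$ has in $N^\circ$. A type that occurs finitely often in $N^\circ$ has no further occurrences. By Fact~\ref{Hanf} and $(\dagger)$, such a model satisfies $U$.

Call $s,s^{-1},f_1,\dots,f_k$ the \emph{generators}. Since they are invertible, $\Omega$ is equivalent under $\alpha$ to a computable list of clauses in one variable $x$. Their literals have the forms $P(wx)$, $\neg P(wx)$, $wx=x$ and $wx\ne x$, where $w$ is a product of generators and $P$ is one of the unary predicates. Write each literal as its generators, in order of application, followed by a \emph{test} letter $P$, $\neg P$, $=$ or $\neq$. End each clause with $\#$. This gives a computable infinite word $u_0u_1\cdots$ over a finite alphabet.

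\paragraph{Checking the clauses with finitely many axioms.}
Fix a bijection between the domain and $N\times\omega\times\omega$, and call the elements, viewed as triples, \emph{cells}. Let $w_i$ be the product of the maximal block of generators immediately before position $i$ of the word. Define injections
\begin{gather*}
o(x)=(x,0,0),\qquad t(x,i,j)=(x,i+1,j),\qquad v(x,i,j)=(x,i,j+1),\\
\hat f(x,i,j)=(fx,i,j)\ \text{ for each generator }f,\qquad G(x,i,j)=(w_ix,i,j).
\end{gather*}
Add unary predicates as follows. The cell $(x,i,j)$ has the \emph{label} $u_i$. It satisfies $\hat P$ iff $P(x)$. It satisfies $\Ok$ iff, in the clause containing position $i$, some literal completed before that position is true of $x$. Finally, fix a deterministic Turing machine that starts on a blank one-way tape and eventually writes each $u_i$ in square $i$ of a write-once track. The \emph{content} of $(x,i,j)$ is that of square $i$ at time $j$, including the head state and a left end marker.

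The following finitely many statements hold in this expansion.
\begin{enumerate}
\item The new functions are total and injective, and $t$ and $v$ commute. Each cell has exactly one label and one content.
\item Each $o(x)$ has the initial content of square $0$ and carries a mark ``time $0$''. The $t$-successor of a marked cell is marked and blank. The content of $v(y)$ follows from the contents of $y$ and its neighbours along $t$, by the rule of the machine. Labels are preserved by $v$, and agree with any letter written on the track.
\item $\hat f(ox)=o(fx)$ and $\hat f(ty)=t(\hat fy)$. Also $\hat P(ox)\leftrightarrow P(x)$ and $\hat P(ty)\leftrightarrow\hat P(y)$.
\item $G(ox)=ox$. If $y$ is labelled by a generator $f$, then $G(ty)=t(\hat f(Gy))$. Otherwise $G(ty)=ty$.
\item $\neg\Ok(ox)$. Further, $\Ok(ty)$ holds iff $y$ is not labelled $\#$, and either $\Ok(y)$ holds or $y$ is labelled by a test that succeeds. The tests $P$, $\neg P$, $=$, $\ne$ succeed at $y$ if $\hat P(Gy)$, $\neg\hat P(Gy)$, $Gy=y$, $Gy\ne y$, respectively.
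\item Every cell labelled $\#$ satisfies $\Ok$.
\end{enumerate}

Now take any model of $\alpha$ and these statements, and any element $x$. By 1 and 2, the elements $v^jt^iox$ carry the computation of the machine, so $t^iox$ is labelled $u_i$. By 3, 4 and induction on $i$,
\[
G(t^iox)=t^io(w_ix).
\]
Since $t^io$ is injective and $\hat P(t^ioy)\leftrightarrow P(y)$, a test at position $i$ succeeds exactly when its literal is true of $x$. By 5 and 6, every clause is true of $x$. So the model satisfies $\Omega$, and therefore $U$. The conjunction of $\exists\bar z\,\alpha$ with 1--6 is the required sentence $\chi^*$.\qed

\end{document}
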